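\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\done}{\hfill$\square$}

\title{Sharp Identifiability Rates for Nonparametric\\ Item Response Models under Tail Slope Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{he2024} proved that two monotone, unidimensional, locally independent item response models with the same distribution of $n$ binary responses become uniformly close over the whole trait range, within a class that contains the normal ogive and four-parameter logistic models. We show that under those conditions the convergence can be arbitrarily slow. We then assume that all slopes lie between $K^{-1}e^{-q|u|}$ and $Ke^{-p|u|}$, where $u$ is the trait on a logistic or a normal scale, $0<p\le q$, and $K$ is a sufficiently large constant. The largest distance between two such models with the same response distribution has exact order
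\[
n^{-1}+(\nu_n/n)^{2p/(2q-p)},
\]
where $\nu_n=1$ on the logistic scale and $\nu_n=\log n$ on the normal scale. Thus the tails lower the exponent exactly when $q/p>3/2$. On the normal scale, if one of the two models is four-parameter logistic with bounded parameters and discriminations in $[p,q]$, the worst-case order is $n^{-\min\{1,2p/q\}}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

The fit of a parametric item response theory (IRT) model is often checked by comparing its item response functions (IRFs) with nonparametric estimates \citep{lee2009}. A test with $n$ binary items places only finitely many constraints on the IRFs, so different sets of curves can fit the population equally well. To interpret a discrepancy, one needs to know how far apart such curves can be.

\citet{douglas2001} showed that their distance tends to zero as $n\to\infty$ and gave an upper bound on the rate. He assumed that, for a uniformly distributed trait, the derivatives of the IRFs are bounded away from zero and infinity. The usual parametric models violate this assumption in the tails. \citet{he2024} therefore required derivative bounds only on compact subintervals, allowed guessing and slipping, and still obtained uniform convergence over the whole trait range. That theorem gives no rate.

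Quantitative results are known for two neighboring problems. When the items are known to be identical, the model is a binomial mixture, and $n$ items determine the mixing distribution to Wasserstein distance of order $1/n$ \citep{tian2017,vinayak2019}. When the IRFs have a known analytic link and only the trait distribution is nonparametric, \citet{cui2026} bound the ambiguity of the item parameters by $C\exp\{-c(\log n)^2\}$ under regularity conditions. Neither result covers nonparametric IRFs that vary from item to item. We know of no rate, upper or lower, that accounts for the tails admitted by \citet{he2024}.

This paper determines what those tails cost. First, He's conditions imply no rate at all (Proposition~\ref{prop:slow}). Second, if the slopes are confined between two envelopes with decay exponents $p\le q$, as they are in both of He's examples, and the envelope constant is large enough, then the worst-case ambiguity has exponent
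\[
\min\Big\{1,\ \frac{2p}{2q-p}\Big\}.
\]
We find its order up to constant factors (Theorem~\ref{thm:main}). Third, if the trait is normal and one of the two models is a four-parameter logistic (4PL) model, as in a goodness-of-fit study, the exponent becomes $\min\{1,2p/q\}$ (Theorem~\ref{thm:par}). For the envelopes of logistic items with discriminations between $0.5$ and $2$, the two exponents are $2/7$ and $1/2$.

Section~\ref{sec:setup} gives the conditions and examples. Section~\ref{sec:results} states and proves the theorems, and Section~\ref{sec:disc} comments on their scope. The lemmas and the proofs of the propositions are in the appendix.

\section{Set-up}\label{sec:setup}

A model for $n$ items is a list $\mathcal P_n=(P_{n,1},\dots,P_{n,n})$ of IRFs $P_{n,i}(\theta)=P(Y_{n,i}=1\mid\Theta=\theta)$. Tests of different lengths may consist of unrelated items. Two models are \emph{equivalent} if they give the same distribution of $(Y_{n,1},\dots,Y_{n,n})$. Their \emph{distance} is
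\[
\max_{1\le i\le n}\ \sup_{\theta\in(0,1)}|P_{n,i}(\theta)-P^*_{n,i}(\theta)|.
\]

\subsection{Conditions}

The first four conditions are those of \citet{he2024}.

\begin{condition}\label{c1}
The trait $\Theta$ is scalar, and the responses are independent given $\Theta$.
\end{condition}

\begin{condition}\label{c2}
The trait $\Theta$ is uniform on $(0,1)$.
\end{condition}

\begin{condition}\label{c3}
Every $P_{n,i}$ is continuously differentiable. On each compact subinterval of $(0,1)$, the derivatives lie between two positive constants that do not depend on $(n,i)$.
\end{condition}

\begin{condition}\label{c4}
As $\theta\downarrow0$ and $\theta\uparrow1$, $P_{n,i}(\theta)$ approaches asymptotes $\kappa_{n,i}$ and $\gamma_{n,i}$, uniformly in $(n,i)$.
\end{condition}

Theorem~1 of \citet{he2024} states that the distance between equivalent models tends to zero along any two sequences satisfying Conditions~\ref{c1}--\ref{c4}. We assume Conditions~\ref{c1} and~\ref{c2} throughout.

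To quantify the other two conditions, let $F$ be either the logistic distribution function $g(u)=e^u/(1+e^u)$ or the standard normal distribution function $\Phi$, and let $f=F'$. On the scale $u=F^{-1}(\theta)$ the trait has density $f$, and the IRFs are $Q_i(u)=P_{n,i}(F(u))$. We drop the index $n$ on this scale. Fix $0<p\le q$ and $K\ge1$.

\begin{condition}\label{c5}
Every $Q_i:\mathbb R\to[0,1]$ is continuously differentiable, and
\[
K^{-1}e^{-q|u|}\le Q_i'(u)\le Ke^{-p|u|}\qquad\text{for all }u\in\mathbb R .
\]
\end{condition}

For $F=g$, Condition~\ref{c5} says that $P'_{n,i}(\theta)$ lies between constant multiples of $\{\theta(1-\theta)\}^{q-1}$ and $\{\theta(1-\theta)\}^{p-1}$. The derivative assumption of \citet{douglas2001} is the case $p=q=1$. The asymptotes are not assumed to be known, or to be shared by equivalent models.

A polynomial $H(x_1,\dots,x_n)$ is \emph{multilinear} if it has degree at most one in each variable. Given two models, we write $H(u)=H(Q_1(u),\dots,Q_n(u))$ and $H^*(u)=H(Q^*_1(u),\dots,Q^*_n(u))$. By local independence, the models are equivalent if and only if
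\begin{equation}\label{eq:equiv}
\int H(u)f(u)\,\md u=\int H^*(u)f(u)\,\md u\qquad\text{for every multilinear }H .
\end{equation}

\subsection{Examples}

\paragraph{Example 1. Normal Ogive Model.}
Let $P_{n,i}(\theta)=\Phi(a_i[\Phi^{-1}(\theta)-b_i])$, with $0<a_-\le a_i\le a_+$ and $|b_i|\le K_1$.

\paragraph{Example 2. Four-Parameter Logistic Model.}
Let $F=\Phi$, $K_1\ge1$, and
\[
Q_i(u)=\kappa_i+(\gamma_i-\kappa_i)\,g(a_i[u-b_i]),\qquad a_i\in[p,q],\quad |b_i|\le K_1,\quad \gamma_i-\kappa_i\ge 1/K_1,
\]
where $\kappa_i,\gamma_i\in[0,1]$. The two-parameter logistic (2PL) model has $\kappa_i=0$ and $\gamma_i=1$.

\begin{proposition}\label{prop:ex}
Condition~\ref{c5} implies Conditions~\ref{c3} and~\ref{c4}. For sufficiently large $K$, Example~1 satisfies Condition~\ref{c5} with $F=g$ and any fixed $0<p<a_-^2$ and $q>a_+^2$, and Example~2 satisfies it with $F=\Phi$ and the same $p$ and $q$ that bound the discriminations.
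\end{proposition}

The next proposition shows that some quantitative assumption is needed before a rate can be discussed.

\begin{proposition}\label{prop:slow}
Take any sequence of models from Example~2 whose first items have lower asymptotes at least $\kappa_0>0$, and any numbers $r_n\in(0,\kappa_0]$. By changing only the first item, one obtains two sequences that are equivalent to the given one, satisfy Conditions~\ref{c1}--\ref{c3}, have the same asymptotes as each other, and are at distance at least $r_n/4$ from each other. If $r_n\to0$, both also satisfy Condition~\ref{c4}.
\end{proposition}

Thus the convergence in He's theorem can be arbitrarily slow. The choice $r_n=\kappa_0$ shows that the theorem is false without Condition~\ref{c4}.

\section{Results}\label{sec:results}

Let $\Delta_n$ be the supremum of the distance over all pairs of equivalent $n$-item models that satisfy Condition~\ref{c5}. Put
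\[
\rho=\frac{2p}{2q-p},\qquad
\nu_n=\begin{cases}1,&F=g,\\ \log n,&F=\Phi.\end{cases}
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the fixed parameters of the class. We write $\asymp$ for equality up to such constants, $\|\cdot\|$ for the supremum norm, and $\|h\|_{C^1}=\|h\|+\|h'\|$.

\begin{theorem}\label{thm:main}
Let $F\in\{g,\Phi\}$ and $0<p\le q$. There is $K_0=K_0(p,q)$ such that, for every fixed $K\ge K_0$ and all sufficiently large $n$,
\[
\Delta_n\ \asymp\ \frac1n+\Big(\frac{\nu_n}{n}\Big)^{\rho}.
\]
The order is $1/n$ when $q<3p/2$ and $(\nu_n/n)^\rho$ when $q\ge3p/2$.
\end{theorem}

The exponent has the following informal explanation. At height $y$ above a common asymptote, polynomials of degree $n$ resolve increments of size $\sqrt y/n$. Condition~\ref{c5} allows an IRF to reach the height $y=e^{-p|u|}$ and then to pause, rising by only $e^{-q|u|}=y^{q/p}$ over a unit interval. If all items but one pause together, the remaining item can be moved by a multiple of $y$ on that interval. The move goes undetected when $y^{q/p}\approx\sqrt y/n$, that is, when $y\approx n^{-\rho}$.

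Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
If $K\ge K_0(p,q)$ and $n$ is sufficiently large, there are two equivalent models satisfying Condition~\ref{c5} at distance at least $c\{n^{-1}+(\nu_n/n)^\rho\}$. They differ in one item only, and all their asymptotes are $0$ and $1$.
\end{theorem}

\textit{Proof.} No constant in this proof depends on $K$.

\paragraph{Step 1. Reduction to a moment problem.}
Let items $2,\dots,n$ share a smooth IRF $R$ that satisfies Condition~\ref{c5} and maps $\mathbb R$ onto $(0,1)$. Suppose that $h\ne0$ is continuously differentiable, vanishes outside $[-T,T]$, and satisfies
\begin{equation}\label{eq:orth}
\int h(u)V(R(u))f(u)\,\md u=0\qquad\text{for all polynomials $V$ of degree less than }n .
\end{equation}
Take $Q_1(u)=g(pu)$ and $Q_1^*=Q_1+(p/8)e^{-pT}h/\|h'\|$. Since $(p/4)e^{-p|u|}\le Q_1'(u)\le pe^{-p|u|}$, the derivative of $Q_1^*$ lies between $Q_1'/2$ and $3Q_1'/2$. Both curves therefore increase from $0$ to $1$ and satisfy Condition~\ref{c5} for large $K$. By \eqref{eq:orth} the two models are equivalent, and their distance is
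\begin{equation}\label{eq:dist}
(p/8)\,e^{-pT}\,\|h\|/\|h'\| .
\end{equation}
For a function $s$ with compact support in $(0,1)$, define $\hat s(u)=s(R(u))R'(u)/f(u)$. Then $\int\hat s\,V(R)f\,\md u=\int sV\,\md x$.

To obtain the term $1/n$, take $R(u)=g(pu)$. For $x=\frac12-\frac14\cos\varphi$ with $\varphi\in[0,\pi]$, let $s(x)=\sin^3\varphi\,\cos\{(n+4)\varphi\}$, and let $s=0$ elsewhere. This function is continuously differentiable, with $\|s\|\asymp1$ and $\|s'\|\le Cn$. If $\deg V<n$, then $\sin^4\varphi\,V(x)$ is a cosine polynomial of degree at most $n+3$, so $\int sV\,\md x=0$. With $h=\hat s$, the distance \eqref{eq:dist} is at least $c/n$. This proves the theorem when $\rho>1$. From now on $\rho\le1$, that is, $q\ge3p/2$.

\paragraph{Step 2. Items that pause.}
Put
\[
y=(\nu_n/n)^\rho,\qquad \sigma=y^{q/p}=\nu_n\sqrt y/n,\qquad \xi=\xi(x)=(x-y)/\sigma .
\]
Note that $\sigma\le y^{3/2}$. Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a constant $A\ge0$ to be chosen in terms of $p$ and $q$, let $R$ be the inverse of
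\[
U(x)=\frac1p\log\frac{x}{1-x}+\arctan\xi+A\,S(\xi),\qquad 0<x<1 .
\]
We check Condition~\ref{c5}, with constants that may depend on $A$. At $u=U(x)$ we have $e^{-p|u|}\asymp x(1-x)$ and
\[
\frac1{px(1-x)}+\frac1{\sigma(1+\xi^2)}\le U'(x)\le\frac1{px(1-x)}+\frac C{\sigma(1+\xi^2)} .
\]
The first inequality gives $R'(u)\le Ce^{-p|u|}$. The last term is at most $C/\sigma\le Cx^{-q/p}$ for $x\le2y$, and at most $C/(x-y)\le C/x$ for $x>2y$. Hence $R'(u)\ge ce^{-q|u|}$.

Let $T=|U(y/2)|$. For large $n$ we have $U([y/2,1/2])\subset[-T,T]$ and $e^{-pT}\asymp y$. By \eqref{eq:dist}, it remains to find $h$ supported in $U([y/2,1/2])$ that satisfies \eqref{eq:orth}, $\|h\|\ge c$, and $\|h'\|\le C$.

\paragraph{Step 3. The case $F=g$.}
Take $A=0$. We use the normalized Dirichlet kernel
\begin{equation}\label{eq:dir}
W_r(\varphi)=\frac1{2r+1}\sum_{|l|\le r}e^{\mi l\varphi}=\frac{\sin\{(r+1/2)\varphi\}}{(2r+1)\sin(\varphi/2)} .
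\end{equation}
Parametrize $[y/2,1/2]$ by $x=\frac y2+\frac{1-y}4(1-\cos\varphi)$ with $\varphi\in[0,\pi]$, and let $\varphi_0$ correspond to $x=y$. Then $\varphi_0\asymp\sqrt y$, $n\varphi_0\to\infty$, and $\sigma\asymp\varphi_0/n$. Define $Z(\varphi)=W_n(\varphi-\varphi_0)+W_n(\varphi+\varphi_0)$ and
\[
s(x)=(\sin\varphi/\varphi_0)^3\,Z(\varphi)^{11}\cos(13n\varphi),
\]
with $s=0$ outside $[y/2,1/2]$. As in Step~1, $s$ is continuously differentiable and orthogonal to all $V$ of degree less than $n$, because $\sin^4\varphi\,Z^{11}V$ is a cosine polynomial of degree at most $12n+3$.

Write $X=1+n|\varphi-\varphi_0|$. Then $|Z|\le C/X$, $|Z'|\le2n$, and $\varphi/\varphi_0\le X$. Also $|x-y|\le|\varphi^2-\varphi_0^2|$, so $|\xi|\le CX^2$. On $[y/2,1/2]$ these bounds and direct differentiation give
\[
|s|\le CX^{-8},\qquad|s'|\le\frac{C}{\sigma}X^{-8},\qquad\frac1{\sigma U'}\le CX^4,\qquad\frac{|U''|}{U'}\le\frac C\sigma,
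\]
where all derivatives are in $x$. Moreover, $f(U(x))\asymp x^{1/p}$ on this interval, and $|f'|\le f$. Set $h=f(U(y))\,\hat s/\sigma$. At $u=U(x)$,
\[
h(u)=\frac{f(U(y))}{f(u)}\,\frac{s}{\sigma U'},\qquad
h'(u)=\frac{f(U(y))}{f(u)}\,\frac1{\sigma U'}\Big\{\frac{s'}{U'}-\frac{sU''}{(U')^2}-s\,\frac{f'(u)}{f(u)}\Big\}.
\]
The expression in braces is at most $CX^{-4}$ in absolute value, so $\|h'\|\le C$. Within $\pi/(13n)$ of $\varphi_0$ there is a point with $|\cos(13n\varphi)|=1$. For large $n$, at that point $Z\ge1/2$, $\sin\varphi\ge\varphi_0/2$, $x\asymp y$, and $\sigma U'\le2$. Hence $\|h\|\ge c$.

\paragraph{Step 4. The case $F=\Phi$.}
Here $\sigma$ is $\log n$ times larger than $\sqrt y/n$, and we use the steepness of the normal density to hide a bump of that width. Let $N=\lceil B\log n\rceil$ for a constant $B$. In this step $c$ and $C$ do not depend on $A$ or $B$, and $n$ is large in terms of both.

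The points $u_-=U(y/2)$ and $u_+=U(y+\sigma)$ do not depend on $A$. They satisfy $u_+-u_-\le C$ and $-u_\pm\asymp\log n$, so
\begin{equation}\label{eq:steep}
f(u_-)\ge n^{-C}f(u_+),\qquad f(u_++A)\ge n^{cA}f(u_+).
\end{equation}
On $U([y/2,1/2])$, each of $R'$, $|R''|$, and $|f'/f|$ is at most $n^C$. Therefore, if $r$ is supported in an interval $I\subset[y/2,1/2]$,
\begin{equation}\label{eq:lift}
\|\hat r\|_{C^1}\le n^C\,\|r\|_{C^1}\big/\min_{U(I)}f .
\end{equation}

Fix a smooth function $b$ supported in $[0,1]$ with $\|b\|=1$, and let $h_0(U(x))=b(\xi(x))$. On its support $\md\xi/\md u\le1+\xi^2\le2$, so $\|h_0'\|\le C$. Let $\mu_0$ be the image of $h_0f\,\md u$ under $R$. It is supported in $[y,y+\sigma]$ and has total variation at most $Cf(u_+)$. We cancel its moments in two stages.

First let $I_1=[y+2\sigma,y+3\sigma]$. By Lemma~\ref{lm:cos}, applied at the midpoint of $I_1$, a polynomial of degree less than $N$ that is bounded by $1$ on $I_1$ is bounded by $e^{16N}$ on $[y,y+\sigma]$. Lemma~\ref{lm:match} gives $r_1$, supported in $I_1$, such that $\mu_1=\mu_0-r_1\,\md x$ annihilates all polynomials of degree less than $N$. It also shows that $\|r_1\|_{C^1}\le n^{C+17B}f(u_+)$ and that $\mu_1$ has total variation at most $Ce^{17N}f(u_+)$.

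Next let $I_2=[y/2,1/2]$, and let $V$ have degree less than $n$ and be bounded by $1$ on $I_2$. By Lemma~\ref{lm:cos}, $|V|\le\exp(Cn\sigma/\sqrt y)=n^C$ on the complex disk with center $y$ and radius $3e^{18}\sigma$. By Cauchy's estimates, $V$ is within $2n^Ce^{-18N}$ of its Taylor polynomial of degree $N-1$ on $[y,y+3\sigma]$. Thus $|\int V\,\md\mu_1|\le n^{C-B}f(u_+)$. Lemma~\ref{lm:match} gives $r_2$, supported in $I_2$, that has the same moments of order less than $n$ as $\mu_1$ and satisfies $\|r_2\|_{C^1}\le n^{C-B}f(u_+)$.

The function $h=h_0-\hat r_1-\hat r_2$ satisfies \eqref{eq:orth}. We have $U(I_1)\subset[u_++A,0]$ and $\min_{U(I_2)}f=f(u_-)$. Hence \eqref{eq:steep} and \eqref{eq:lift} give
\[
\|\hat r_2\|_{C^1}\le n^{C-B},\qquad\|\hat r_1\|_{C^1}\le n^{C+17B-cA}.
\]
Choose $B$, and then $A$, so that both exponents are negative. For large $n$ we get $\|h\|\ge1/2$ and $\|h'\|\le C$. \done

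\medskip
The next theorem shows that no other construction does better, even if all items differ from one another and all asymptotes differ between the two models.

\begin{theorem}\label{thm:upper}
For $F\in\{g,\Phi\}$, $0<p\le q$, and $K\ge1$, any two equivalent models with $n\ge2$ items that satisfy Condition~\ref{c5} are at distance at most $C\{n^{-1}+(\nu_n/n)^\rho\}$.
\end{theorem}

\textit{Proof.} Let $D>0$ be the distance, attained by item $i$.

\paragraph{Step 1. An interval on which the two curves are separated.}
Define $T\ge0$ by $e^{-pT}=\min\{1,pD/(4K)\}$. The difference $Q_i^*-Q_i$ varies by at most $D/4$ on each of $(-\infty,-T]$ and $[T,\infty)$. Hence its absolute value is at least $D/2$ at some $u_0\in[-T,T]$. Replacing every $Q(u)$ by $1-Q(-u)$ and exchanging the models if necessary, we may assume that
\begin{equation}\label{eq:u0}
u_0\le0,\qquad e^{pu_0}\ge cD,\qquad Q_i^*(u_0)-Q_i(u_0)\ge D/2 .
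\end{equation}
Let $\ell=c_0De^{-pu_0}$, where the constant $c_0$ is so small that $\ell\le1$ and $Ke^pc_0\le1/8$. On $[u_0-\ell,u_0+\ell]$ each of the two curves stays within $D/8$ of its value at $u_0$. With $\bar Q=\{Q_i(u_0)+Q_i^*(u_0)\}/2$, monotonicity gives
\begin{equation}\label{eq:sep}
Q_i(u)\le\bar Q-D/8\quad\text{for }u\le u_0+\ell,\qquad Q_i^*(u)\ge\bar Q\quad\text{for }u\ge u_0-\ell .
\end{equation}

\paragraph{Step 2. The other items cannot isolate this interval.}
Put $u_1=u_0+\ell/2$ and $u_2=u_0-\ell/2$. Let $H_1$ and $H_2$ be multilinear polynomials in disjoint sets of items other than $i$, with values in $[0,1]$ along both models. Define
\[
\delta_1=\int_{|u-u_1|\ge\ell/4}\big|H_1(u)-\ind(u>u_1)\big|\,\Big\{1+\frac{|Q_i(u)-\bar Q|}{D}\Big\}f(u)\,\md u,
\]
and define $\delta_2$ in the same way from $H_2^*$, $u_2$, and $Q_i^*$. We claim that
\begin{equation}\label{eq:key}
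\delta_1+\delta_2\ge c\,\ell f(u_0).
\end{equation}
The polynomial $G=H_2(1-H_1)$ is multilinear, and $G\ge H_2-H_1$ along both models. By \eqref{eq:equiv},
\[
\int Gf\ge\int H_2^*f-\int H_1f\ge F(u_0+\ell/4)-F(u_0-\ell/4)-\delta_1-\delta_2 .
\]
The polynomial $(x_i-\bar Q)G$ is also multilinear. By \eqref{eq:equiv} and \eqref{eq:sep},
\[
-D\delta_2\le\int(Q_i^*-\bar Q)G^*f=\int(Q_i-\bar Q)Gf\le-\frac D8\int Gf+D\delta_1 .
\]
Together these give $9(\delta_1+\delta_2)\ge F(u_0+\ell/4)-F(u_0)$. This proves \eqref{eq:key}, because $u_0\le0$ implies $f\ge cf(u_0)$ on $[u_0,u_0+1/4]$.

\paragraph{Step 3. The other items do isolate a long interval.}
Let $\nu=1$ if $F=g$, and $\nu=1+|u_0|$ if $F=\Phi$. Set
\[
\beta=q-p/2=p/\rho,\qquad k=6+\lceil2(p+\nu+1)/\beta\rceil,\qquad L=n\ell e^{\beta u_0}/k .
\]
We show that \eqref{eq:key} fails if $L$ exceeds a sufficiently large constant.

Take two disjoint sets of $m=\lfloor(n-1)/2\rfloor$ items other than $i$. On the first set use the coordinates $z_j=x_j-Q_j(u_1)$. Along the first model $z_j\ge-Ce^{pu_0}$. The same holds along the second model, because the distance is $D\le Ce^{pu_0}$. So both models, with their limits at $u=\pm\infty$ included, trace monotone paths in $[-y,1]^m$, where $y=\min\{1,Ce^{pu_0}\}$. The first path passes through $0$. Since $m\sqrt y\ge cne^{\beta u_0}\ge cLk$, Lemma~\ref{lm:threshold} applies and gives a polynomial $H_1$. We obtain $H_2$ in the same way from the second set, with $z_j=x_j-Q_j^*(u_2)$ and the models exchanged.

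To bound $\delta_1$, let $t=\min\{1,|u-u_1|\}$, and let $\bar u$ be the point of $[u_0,0]$ nearest to $u$. The distance from $0$ to the segment between $u$ and $u_1$ differs from $|\bar u|$ by at most $1/2$. Integrating Condition~\ref{c5} over that segment gives, for every $j$,
\[
c\,te^{q\bar u}\le|Q_j(u)-Q_j(u_1)|\le C\,te^{p\bar u}.
\]
Also $y+te^{q\bar u}\le Ce^{p\bar u}$. For $t\ge\ell/4$, Lemma~\ref{lm:threshold}(b) and the bound $|Q_i(u_1)-\bar Q|\le D$ now yield
\[
\big|H_1(u)-\ind(u>u_1)\big|\le\Big\{\frac CL\,\frac{\ell}{4t}\,e^{-\beta(\bar u-u_0)}\Big\}^{k/2},\qquad
1+\frac{|Q_i(u)-\bar Q|}D\le C\,\frac{4t}{\ell}\,e^{p(\bar u-u_0)} .
\]
For both choices of $F$,
\[
f(u)\le Cf(\bar u)e^{-|u-\bar u|}\le Cf(u_0)\,e^{\nu(\bar u-u_0)-|u-\bar u|}.
\]
We multiply these three bounds and use $k\ge6$, $\beta k/2\ge p+\nu+1$, and $|u-u_0|=(\bar u-u_0)+|u-\bar u|$. For large $L$ the result is
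\[
\delta_1\le\frac{Cf(u_0)}{L^3}\int_{|u-u_1|\ge\ell/4}\Big(\frac\ell{4t}\Big)^2e^{-|u-u_0|}\,\md u\le\frac{C\ell f(u_0)}{L^3}.
\]
The same bound holds for $\delta_2$. By \eqref{eq:key}, $L\le C$.

\paragraph{Step 4. Conclusion.}
The inequality $L\le C$ says that $De^{(\beta-p)u_0}\le C\nu/n$. If $\rho>1$, then $\beta<p$, and $D\le C\nu e^{-(p-\beta)|u_0|}/n\le C/n$. If $\rho\le1$, then \eqref{eq:u0} gives $D^{1/\rho}\le C\nu/n$. In that case either $D\le1/n$, or \eqref{eq:u0} gives $|u_0|\le C\log n$ and hence $\nu\le C\nu_n$. \done

\medskip
The pausing items of Theorem~\ref{thm:lower} are not parametric. For goodness-of-fit studies it matters what happens when one of the two models is parametric. Let $F=\Phi$, and let $\Delta_n^{\mathrm{par}}$ be the supremum of the distance between a 4PL model from Example~2 and an equivalent model satisfying Condition~\ref{c5}.

\begin{theorem}\label{thm:par}
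Let $F=\Phi$ and $0<p\le q$, and fix $K$ sufficiently large in terms of $p$, $q$, and $K_1$. For all sufficiently large $n$,
\[
c\Big\{\frac1n+\Big(\frac{\log n}n\Big)^{2p/q}\Big\}\le\Delta_n^{\mathrm{par}}\le C\Big(\frac{\log^2n}{n}\Big)^{\min\{1,\,2p/q\}} .
\]
The lower bound is obtained by changing one item of a 2PL model.
\end{theorem}

\textit{Proof.}

\paragraph{Step 1. The lower bound.}
Step~1 of the proof of Theorem~\ref{thm:lower} already gives $c/n$ at a 2PL model. For the other term, use that reduction with $R(u)=g(qu)$. Let $y=(\log n/n)^2$ and $u_y=R^{-1}(y)$, so that $-u_y\asymp\log n$. With the bump $b$ used earlier, put $h_0(u)=b(u-u_y+A+1)$. The image $\mu_0$ of $h_0f\,\md u$ under $R$ is supported in $[0,y]$. Its total variation is at most $f(u_y-A)\le n^{-cA}f(u_y)$.

By Lemma~\ref{lm:cos} with $v=2y$, a polynomial of degree less than $n$ that is bounded by $1$ on $[y,1/2]$ is bounded by $\exp(Cn\sqrt y)=n^C$ on $[0,y]$. Lemma~\ref{lm:match} gives $r$, supported in $[y,1/2]$, with the same moments of order less than $n$ as $\mu_0$. As in \eqref{eq:lift}, $\|\hat r\|_{C^1}\le n^{C-cA}$, with $c$ and $C$ independent of $A$. Fix $A$ so that this tends to zero. Then $h=h_0-\hat r$ satisfies \eqref{eq:orth}. With $T=|u_y|+A+1$, the distance \eqref{eq:dist} is at least $cy^{p/q}$.

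\paragraph{Step 2. A bound on half of the lower asymptotes.}
For the upper bound, let $Q$ be the 4PL model and $Q^*$ the other model. We may assume that their distance $D$ is at least $1/n$. Choose $i$, $u_0$, and $\ell$ as in the proof of Theorem~\ref{thm:upper}. The reflection used there preserves Example~2. We do not exchange the models, since the polynomials constructed below are accurate along both. By \eqref{eq:u0},
\begin{equation}\label{eq:mass}
D\ell f(u_0)\ge\exp(-C\log^2n).
\end{equation}
Let $k=\lceil A\log^2n\rceil$ and $\tau=Bk/n$, where $A$ and $B$ are new large constants on which $c$ and $C$ do not depend.

Call item $j$ \emph{regular} if its lower asymptotes in the two models satisfy $\kappa_j^*\ge\kappa_j-2\tau^2$. We claim that at least $n/2$ items are regular. Suppose not. Define $u^*$ by $Ke^{pu^*}/p=\tau^2$, and use the coordinates $z_j=x_j-Q_j^*(u^*)$ on the irregular items. Along $Q^*$ they are at least $-\tau^2$, and along $Q$ they are at least $\tau^2$. Apply Lemma~\ref{lm:threshold} with $y=\tau^2$. For $\Gamma$ take the path of $Q$ preceded by a segment from $0$, and for $\Gamma^*$ take the path of $Q^*$, which contains $0$.

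For large $B$, part (b) gives $1-H(u)\le(C/B)^{k/2}\le8^{-k}$ for all $u$. Part (c) gives $1-H^*(u)\ge4^{-k}$ for $u\le u^*$. By part (a) and \eqref{eq:equiv}, $\Phi(u^*)\le2^{-k}$. Since $u^*\ge-C\log n$, this is false for large $A$, and the claim follows.

\paragraph{Step 3. The upper bound.}
Suppose that $\ell e^{qu_0/2}\ge\tau$, and put $\eta=\ell/20$. Take five disjoint sets of $\lfloor n/12\rfloor$ regular items other than $i$. Given one of these sets and a threshold $s\in[u_0-1,u_0+1]$, use the coordinates
\[
z_j=e^{(q-a_j)u_0}\{x_j-Q_j(s)\}.
\]
On $[u_0-2,u_0+2]$, both $Q_j-\kappa_j$ and $Q_j'$ are of order $e^{a_ju_0}$. Since $\tau^2\le e^{qu_0}$, regularity gives $z_j\ge-Ce^{qu_0}$ along both models. Along $Q$ we have $|z_j|\ge c\ell e^{qu_0}$ whenever $|u-s|\ge\eta$. For large $B$, Lemma~\ref{lm:threshold} with $y=\min\{1,Ce^{qu_0}\}$ gives a polynomial that, along $Q$, is within $(C/B)^{k/2}\le8^{-k}$ of $\ind(u>s)$ whenever $|u-s|\ge\eta$.

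Fix $s_0\in\{u_0-\ell/2,\,u_0+\ell/2\}$. Let $G_{-2},\dots,G_2$ be such polynomials, built from the five sets, where $G_r$ has threshold $s_0+2r\eta$. Along $Q$ we have $G_r(1-G_{r-1})\le8^{-k}$ everywhere, so $\int G_r^*(1-G_{r-1}^*)f\le8^{-k}$ by \eqref{eq:equiv}. By Lemma~\ref{lm:threshold}(c), there is $w\in[-\infty,\infty]$ such that $1-G_{-1}^*\ge4^{-k}$ to the left of $w$ and $G_{-1}^*\ge4^{-k}$ to its right. Hence
\[
\int_{u<w}G_0^*f\le2^{-k},\qquad\int_{u>w}(1-G_{-2}^*)f\le2^{-k}.
\]
The second inequality and \eqref{eq:equiv} give
\[
\Phi(w)\ge\int(1-G_{-2})f-2^{-k}\ge\Phi(s_0-\ell/4)-2\cdot2^{-k}.
\]
The first then gives $\int_{u<s_0-\ell/4}G_0^*f\le3\cdot2^{-k}$. The symmetric argument with $G_1$ and $G_2$ gives $\int_{u>s_0+\ell/4}(1-G_0^*)f\le3\cdot2^{-k}$.

Do this for both values of $s_0$, using a different set for $G_0$ each time. Take the two resulting polynomials $G_0$ as $H_1$ and $H_2$ in \eqref{eq:key}. Whichever model has the higher curve at $u_0$, we obtain $\delta_1+\delta_2\le C2^{-k}/D$. For large $A$, this contradicts \eqref{eq:key} and \eqref{eq:mass}.

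Therefore $\ell e^{qu_0/2}<\tau$, that is, $De^{(q/2-p)u_0}\le C\tau$. If $q\le2p$, this gives $D\le C\tau$. If $q>2p$, then \eqref{eq:u0} gives $D^{q/(2p)}\le C\tau$. \done

\begin{remark}
Following \citet{douglas2001}, \citet{he2024} conditions on the rest score, which locates the trait in windows of width $n^{-\eta}$ with $\eta<1/2$. Lemma~\ref{lm:threshold} replaces such events by multilinear polynomials that need only lie in $[0,1]$ along the two models being compared. Several of its ingredients are known. The improved resolution of polynomials near an endpoint is classical. The kernel in Lemma~\ref{lm:step} is a fast decreasing polynomial of the kind studied by \citet{ivanov1990}. Lemma~\ref{lm:weights} adapts the coherence-reducing reweighting of \citet{cohen2015} from matrices to monotone paths. The bound on elementary symmetric polynomials in the proof of Lemma~\ref{lm:polar} is of a type found in \citet{gopalan2014} and \citet{han2024}. Majority voting is a standard way to reduce the error of a polynomial approximation \citep{buhrman2007}. The appendix proves the versions needed here.
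\end{remark}

\section{Discussions}\label{sec:disc}

The lower bounds concern exactly equivalent models, so they apply to any number of examinees. For the pair in Theorem~\ref{thm:lower}, every estimator of the IRFs misses one of the two models by at least half their distance with probability at least $1/2$. When $q/p$ is large, lengthening the test reduces this error very slowly.

For goodness-of-fit studies, Theorem~\ref{thm:par} identifies an unfavorable design: one item whose discrimination is less than half that of the others. A 2PL test of this form has an equivalent nonparametric model that departs from it by far more than $1/n$. The departure lies in the extreme tail, where few examinees are found. It therefore affects unweighted maximum discrepancies and statements about extreme abilities, and contributes little to indices weighted by the trait density.

The rates are worst-case rates, and particular tests may be better identified. The lower bounds require $K$ to be large enough. Theorem~\ref{thm:main} is sharp up to constants, whereas Theorem~\ref{thm:par} determines the exponent and leaves a logarithmic gap.

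\section*{Appendix}

Section~A states the lemmas, Section~B proves them, and Section~C proves the propositions. Constants in Sections~A and~B are absolute. We use three classical inequalities \citep{borwein1995}. A trigonometric polynomial $J$ of degree at most $N$ satisfies $\|J'\|\le N\|J\|$ on the real line and $|J(\varphi)|\le e^{N|\operatorname{Im}\varphi|}\|J\|$ for complex $\varphi$ (Bernstein). An algebraic polynomial $V$ of degree at most $N$ satisfies $\|V'\|\le N^2\|V\|$ on $[-1,1]$ (Markov).

\subsection*{A. Lemmas}

A \emph{monotone path} is the image of a compact interval under a continuous map whose coordinates are nondecreasing. Inequalities between vectors are coordinatewise. Every point $z$ of a monotone path through $0$ satisfies $z\ge0$ or $z\le0$.

\begin{lemma}\label{lm:threshold}
There is a constant $C_0$ with the following property. Let $0<y\le1$, and let $m,k\ge1$ be integers with $m\sqrt y\ge C_0k$. Let $\Gamma$ and $\Gamma^*$ be monotone paths in $[-y,1]^m$ with $0\in\Gamma$. Then there is a multilinear polynomial $H$ such that:
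\begin{itemize}
\item[(a)] $0\le H\le1$ on $\Gamma\cup\Gamma^*$.
\item[(b)] If $z\in\Gamma$ and $\min_j|z_j|\ge t>0$, then
\[
|H(z)-\ind(z\ge0)|\le\Big(\frac{C_0k\sqrt{y+t}}{mt}\Big)^{k/2}.
\]
\item[(c)] There is a point $z^\circ$ such that every $z\in\Gamma^*$ satisfies $z\le z^\circ$ or $z\ge z^\circ$, with $1-H(z)\ge4^{-k}$ in the first case and $H(z)\ge4^{-k}$ in the second. If $0\in\Gamma^*$, one can take $z^\circ=0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:weights}
Let $\mathcal Z$ be the union of two monotone paths through $0$ in $[-1,1]^M$. There are weights $w_j\in[0,1]$, at least half of them equal to $1$, such that $v(z)=M^{-1}\sum_jw_jz_j$ satisfies
\begin{equation}\label{eq:weights}
w_j|z_j|\le128\,\{|v(z)|+M^{-2}\}^{3/4}\qquad\text{for all $j$ and all }z\in\mathcal Z .
\end{equation}
\end{lemma}

\begin{lemma}\label{lm:step}
There are constants $c_1\in(0,1]$ and $C_1$ with the following property. If $0<y\le1$ and $d$ is an integer with $d\sqrt y\ge C_1$, there is a real polynomial $V$ of degree at most $9d$ such that $0\le V\le2/3$ on $[-y,0]$ and $1/3\le V\le1$ on $[0,1]$. Moreover, for $v\in[-y,1]$, $\psi=|v|/\sqrt{y+|v|}$, and $\zeta\in\mathbb C$,
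\[
|V(\zeta)-\ind(v>0)|\le\frac{C_1}{(1+d\psi)^3}\exp\Big\{-c_1d\psi^{3/2}+\frac{C_1d\,|\zeta-v|}{\sqrt{y+|v|}}\Big\}.
\]
\end{lemma}

Let $e_r$ be the $r$th elementary symmetric polynomial in $M$ variables. The \emph{polar form} of $V(x)=\sum_{r\le M}\alpha_rx^r$ is $\widetilde V=\sum_r\alpha_re_r/\binom Mr$. It is the unique symmetric multilinear polynomial with $\widetilde V(x,\dots,x)=V(x)$.

\begin{lemma}\label{lm:polar}
Let $v_1,\dots,v_M$ be real numbers with mean $v$, and let $\deg V\le M$. Suppose that $|V(\zeta)-\alpha|\le Be^{\omega|\zeta-v|}$ for all $\zeta\in\mathbb C$, where $\alpha\in\mathbb R$ and $B,\omega>0$. Then
\[
|\widetilde V(v_1,\dots,v_M)-V(v)|\le2BXe^X,\qquad\text{where } X=e^3\omega^2M^{-2}\sum_jv_j^2 .
\]
\end{lemma}

\begin{lemma}\label{lm:cos}
Let $x(\varphi)=\frac{a+b}2-\frac{b-a}2\cos\varphi$ with $a<b$, and let $v=x(\varphi_v)$ with $0<\varphi_v<\pi$. Every $\zeta\in\mathbb C$ equals $x(\varphi)$ for some complex $\varphi$ with
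\[
|\varphi-\varphi_v|\le\lambda:=\frac{\pi|\zeta-v|}{\sqrt{(v-a)(b-v)}} .
\]
Consequently, $|V(\zeta)|\le e^{N\lambda}\max_{[a,b]}|V|$ for every polynomial $V$ of degree at most $N$.
\end{lemma}

\begin{lemma}\label{lm:match}
Let $I$ be a compact interval of length $|I|>0$, let $\mu$ be a finite signed measure with compact support, and let
\[
\Omega=\sup\Big\{\Big|\int V\,\md\mu\Big|:\ \deg V<N,\ \max_I|V|\le1\Big\}.
\]
There is a continuously differentiable function $r$ on $\mathbb R$, supported in $I$, such that $\int Vr\,\md x=\int V\,\md\mu$ whenever $\deg V<N$, and $|I|\,\|r\|+|I|^2\|r'\|\le CN^9\Omega$.
\end{lemma}

\subsection*{B. Proofs of Lemmas}

\subsubsection*{B1. Proof of Lemma \ref{lm:threshold}}

We first arrange that both paths pass through $0$. Add two segments to $\Gamma^*$ so that it runs from $(-y,\dots,-y)$ to $(1,\dots,1)$. Keep $2m'$ coordinates, where $m'=\lfloor m/2\rfloor$. For each of them choose a time at which it vanishes on $\Gamma^*$, using a common time if $0\in\Gamma^*$. Number the coordinates in the order of these times, and let $z^\circ$ be the point of $\Gamma^*$ at the $m'$th time. Then $z^\circ_j\ge0\ge z^\circ_{j+m'}$ for $j\le m'$. Hence some convex combination $z'_j$ of $z_j$ and $z_{j+m'}$ vanishes at $z^\circ$.

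In the coordinates $z'$, both paths are monotone, lie in $[-y,1]^{m'}$, and contain $0$. On $\Gamma$ we have $\min_j|z'_j|\ge\min_j|z_j|$. A multilinear polynomial in $z'$ is multilinear in $z$.

Form $2k-1$ disjoint groups of $M=\lfloor m'/(2k-1)\rfloor$ of the new coordinates. For large $C_0$, $M\ge m/(8k)$. Fix one group, apply Lemma~\ref{lm:weights} to it, and put $v_j=w_jz'_j$. Their mean $v$ lies in $[-y,1]$. Let $d=\lfloor c_2M\rfloor$, where $c_2\le1/9$ is a small constant chosen below, and $C_0$ is chosen after $c_2$. Let $V$ and $\psi$ be as in Lemma~\ref{lm:step}. At each point of the two paths, Lemma~\ref{lm:polar} applies with
\[
B=C_1(1+d\psi)^{-3}e^{-c_1d\psi^{3/2}},\qquad\omega=C_1d/\sqrt{y+|v|}.
\]
The $v_j$ have a common sign, so \eqref{eq:weights} gives $\sum_jv_j^2\le128M(|v|^{7/4}+|v|M^{-3/2})$. Also $|v|^{7/4}/(y+|v|)\le\psi^{3/2}$. If $c_2$ is small enough, it follows that
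\[
X\le\frac{Cd^2}M\big(\psi^{3/2}+M^{-3/2}\big)\le c_1d\psi^{3/2}+d^{-1/2}\le d^{-1/2}\{(d\psi)^{3/2}+1\}.
\]
The exponential factor in $B$ therefore absorbs $e^X$, and on both paths
\[
|\widetilde V(v_1,\dots,v_M)-V(v)|\le\epsilon:=Cd^{-1/2}.
\]
For large $C_0$ we have $\epsilon\le1/24$.

Put $G=\{\widetilde V(v_1,\dots,v_M)+\epsilon\}/(1+2\epsilon)$. On both paths $0\le G\le1$ and $|G-V(v)|\le2\epsilon$. In particular, $G\le3/4$ where $z'\le0$, and $G\ge1/4$ where $z'\ge0$. At a point as in (b) we have $|v|\ge t/2$, since at least half the weights equal $1$. Hence $t/(2\sqrt{y+t})\le\psi\le1$, and
\[
|G-\ind(z\ge0)|\le\frac{C_1}{(1+d\psi)^3}+2\epsilon\le\frac C{\sqrt{d\psi}}\le\epsilon':=C\Big(\frac{k\sqrt{y+t}}{mt}\Big)^{1/2}.
\]

Let $G_1,\dots,G_{2k-1}$ be the polynomials obtained from the groups, and define
\[
H=\sum_{\substack{E\subset\{1,\dots,2k-1\}\\|E|\ge k}}\ \prod_{l\in E}G_l\prod_{l\notin E}(1-G_l).
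\]
This polynomial is multilinear. On the paths it is the probability that at least $k$ of $2k-1$ independent events with probabilities $G_l$ occur, which gives (a). A union bound over sets of $k$ groups bounds the error in (b) by $\binom{2k-1}k(\epsilon')^k\le(4\epsilon')^k$, which gives (b) for large $C_0$. Finally, $H\ge G_1\cdots G_k$ and $1-H\ge(1-G_1)\cdots(1-G_k)$, which gives (c). \done

\subsubsection*{B2. Proof of Lemma \ref{lm:weights}}

The set of $w\in[0,1]^M$ satisfying \eqref{eq:weights} is compact and contains $0$. Choose a member that maximizes $\sum_jw_j$. On $\mathcal Z$ we have $|v(z)|=M^{-1}\sum_jw_j|z_j|$, so increasing one weight preserves the constraints on the others. By maximality and the compactness of $\mathcal Z$, each $j$ with $w_j<1$ has a point $z^{(j)}\in\mathcal Z$ at which its constraint is an equality.

The origin divides the two paths into four branches. Classify the indices $j$ with $w_j<1$ by a branch containing $z^{(j)}$ and by the integer $l\ge0$ for which $2^{-l}<|v(z^{(j)})|+M^{-2}\le2^{1-l}$. For a nonempty class $E$, let $z$ be the outermost of its points $z^{(j)}$. By monotonicity along the branch,
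\[
2^{1-l}M\ge M|v(z)|\ge\sum_{j\in E}w_j|z^{(j)}_j|\ge128\,|E|\,2^{-3l/4}.
\]
Thus $|E|\le2^{-l/4}M/64$. Since $\sum_{l\ge0}2^{-l/4}<7$, fewer than $28M/64<M/2$ weights are below $1$. \done

\subsubsection*{B3. Proof of Lemma \ref{lm:step}}

For real $a,b$ with $|a|\le\pi$ and $r\ge1$, the two expressions in \eqref{eq:dir} give
\[
|W_r(a+\mi b)|\le e^{2r|b|}\min\{1,\,2/(r|a|)\}.
\]
Let $N_l=\lfloor d\,2^{-3l/2}\rfloor$ and $J_0=W_d^4\prod_{l\ge1}W_{2^l}^{2N_l}$. This is an even trigonometric polynomial of degree at most $4d+2d\sum_{l\ge1}2^{-l/2}<9d$. On the real line $0\le J_0\le1=J_0(0)$, so Bernstein's inequality gives $\int_{-\pi}^\pi J_0\ge1/(9d)$. Put $J=J_0/\int_{-\pi}^\pi J_0$.

For $0<|a|\le\pi$, choose $l\ge1$ with $4\le2^l|a|<8$. Apart from its exponential growth in $b$, the $l$th factor is at most $4^{-N_l}\le4\exp(-cd|a|^{3/2})$. Consequently,
\[
|J(a+\mi b)|\le Cd\,e^{-\Psi(a)+18d|b|},\qquad\Psi(a)=4\log(1+d|a|)+cd|a|^{3/2}.
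\]
The periodic extension of $\Psi$ is Lipschitz with constant $Cd$. Hence
\begin{equation}\label{eq:J}
|J(a+\delta)|\le Cd\,e^{-\Psi(a)+Cd|\delta|}\qquad\text{for }a\in[-\pi,\pi],\ \delta\in\mathbb C .
\end{equation}

Use the substitution $x(\varphi)$ of Lemma~\ref{lm:cos} for the interval $[-2y,2]$. The angle $\varphi_0$ with $x(\varphi_0)=0$ has $\cos\varphi_0=(1-y)/(1+y)$, so $\sqrt y\le\varphi_0\le\pi/2$. Define $V$ by
\[
V(x(\varphi))=\int_{\varphi_0}^{2\pi-\varphi_0}J(\varphi-a)\,\md a .
\]
The right side is an even trigonometric polynomial, so $V$ is a polynomial of degree at most $9d$. It takes values in $[0,1]$ on $[-2y,2]$.

The points $\pm\varphi_0$ divide the circle into two arcs, each of length at least $2\varphi_0$. An arc that contains $\varphi_v$ also contains an interval of length $\varphi_0$ with endpoint $\varphi_v$. The integral of $J(\varphi_v-\cdot)$ over that interval is $\int_0^{\varphi_0}J\ge\frac12-C(d\sqrt y)^{-3}\ge\frac13$, provided that $C_1$ is large. This gives the bounds $2/3$ and $1/3$.

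Given $\zeta$, Lemma~\ref{lm:cos} and the inequality $(v+2y)(2-v)\ge(y+|v|)/2$ give $\zeta=x(\varphi_v+\delta)$ with $|\delta|\le C|\zeta-v|/\sqrt{y+|v|}$. The integral of $J(\varphi_v+\delta-\cdot)$ over the whole circle is $1$. So, up to sign, $V(\zeta)-\ind(v>0)$ is its integral over an arc whose circular distance from $\varphi_v$ is $|\varphi_v-\varphi_0|$. Between these two angles $x'(\varphi)=\sqrt{(x+2y)(2-x)}\le\sqrt{6(y+|v|)}$, so that distance is at least $\psi/\sqrt6$. Integrating \eqref{eq:J} over $\psi/\sqrt6\le|a|\le\pi$ gives the stated bound. \done

\subsubsection*{B4. Proof of Lemma \ref{lm:polar}}

Let $\xi_j=v_j-v$ and $\Sigma=\sum_jv_j^2$. We may assume that $\Sigma>0$. By the uniqueness of the polar form and the identity $e_1(\xi)=0$,
\[
\widetilde V(v_1,\dots,v_M)-V(v)=\sum_{r=2}^M\frac{V^{(r)}(v)}{r!}\,\frac{e_r(\xi)}{\binom Mr}.
\]
For complex $t$,
\[
\Big|\sum_re_r(\xi)t^r\Big|^2=\prod_j\big(1+2\xi_j\operatorname{Re}t+\xi_j^2|t|^2\big)\le e^{\Sigma|t|^2}.
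\]
Cauchy's estimate on $|t|=\sqrt{r/\Sigma}$ gives $|e_r(\xi)|\le(e\Sigma/r)^{r/2}$. Cauchy's estimate on $|\zeta-v|=r/\omega$ gives $|V^{(r)}(v)|/r!\le B(e\omega/r)^r$. Since $\binom Mr\ge(M/r)^r$, the $r$th term is at most $B(X/r)^{r/2}$ in absolute value. By the Cauchy--Schwarz inequality,
\[
\sum_{r\ge2}\Big(\frac Xr\Big)^{r/2}\le X\sum_{l\ge0}\frac{X^{l/2}}{\sqrt{l!}}\le X\Big\{\sum_{l\ge0}2^{-l}\sum_{l\ge0}\frac{(2X)^l}{l!}\Big\}^{1/2}\le2Xe^X .
\]
This proves the lemma. \done

\subsubsection*{B5. Proof of Lemma \ref{lm:cos}}

Choose $\varphi$ with $x(\varphi)=\zeta$ and $0\le\operatorname{Re}\varphi\le\pi$. Then
\[
|\zeta-v|=(b-a)\Big|\sin\frac{\varphi+\varphi_v}2\Big|\,\Big|\sin\frac{\varphi-\varphi_v}2\Big| .
\]
Recall that $|\sin(s+\mi t)|^2=\sin^2s+\sinh^2t$. The last factor is therefore at least $|\varphi-\varphi_v|/\pi$. The preceding factor is at least $\frac12\sin\varphi_v$, by the concavity of the sine on $[0,\pi]$. Since $\frac{b-a}2\sin\varphi_v=\sqrt{(v-a)(b-v)}$, the first claim follows. The second is Bernstein's inequality for $V(x(\varphi))$. \done

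\subsubsection*{B6. Proof of Lemma \ref{lm:match}}

After an affine change of variable, $I=[-1,1]$. Let $V_0,\dots,V_{N-1}$ be the orthonormal polynomials for the weight $(1-x^2)^2$ on $I$. By Markov's inequality, $|V_l|$ is at least half its maximum on a subinterval of length $1/(2N^2)$. Such a subinterval has weight at least $cN^{-6}$, so $\max_I|V_l|\le CN^3$. Define
\[
r(x)=(1-x^2)^2\sum_{l<N}V_l(x)\int V_l\,\md\mu\qquad\text{for }x\in I,
\]
and $r=0$ elsewhere. This function has the required moments, and $\|r\|\le CN^7\Omega$. Markov's inequality gives $\|r'\|\le CN^9\Omega$. \done

\subsection*{C. Proofs of Propositions}

\subsubsection*{C1. Proof of Proposition \ref{prop:ex}}

Condition~\ref{c3} follows from $P'_{n,i}(F(u))=Q_i'(u)/f(u)$. Condition~\ref{c4} follows because $Q_i$ varies by at most $Ke^{-pT}/p$ on each of $(-\infty,-T]$ and $[T,\infty)$.

In Example~1, put $\lambda=\Phi^{-1}(g(u))$. Then $\lambda^2/2\sim|u|$ as $|u|\to\infty$, and
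\[
\log Q_i'(u)=\log a_i+\log g'(u)+\frac{\lambda^2}2-\frac{a_i^2(\lambda-b_i)^2}2=-\{a_i^2+o(1)\}|u|,
\]
uniformly in the item parameters. On bounded sets, $\log Q_i'$ is uniformly bounded. This gives Condition~\ref{c5}. In Example~2, Condition~\ref{c5} follows from $e^{-|x|}/4\le g'(x)\le e^{-|x|}$. \done

\subsubsection*{C2. Proof of Proposition \ref{prop:slow}}

We use a standard finite-dimensional correction; \citet{cui2026} apply a similar one to the trait density. Fix $n$, and let $E_1,\dots,E_J$ be a basis for the span of all products of distinct functions among $P_{n,2},\dots,P_{n,n}$, including the empty product. These functions are real analytic, so they remain linearly independent on $(1/3,2/3)$. Hence there are smooth functions $\chi_l$, compactly supported in that interval, with $\int\chi_lE_{l'}=\ind(l=l')$. For $0<\delta<1/3$, put
\[
b_\delta(\theta)=r_n\max\{1-\theta/\delta,\,0\}^2,\qquad P^{\delta}=P_{n,1}-b_\delta+\sum_l\chi_l\int_0^1b_\delta E_l .
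\]
The difference $P^\delta-P_{n,1}$ is orthogonal to every $E_l$, so replacing $P_{n,1}$ by $P^\delta$ preserves \eqref{eq:equiv}.

The sum tends to zero in $C^1$ as $\delta\to0$. Choose $\delta_n<1/(3n)$ so that, for all $\delta\le\delta_n$, its derivative is at most $P'_{n,1}/2$ in absolute value. Then $P^\delta$ increases from $\kappa_{n,1}-r_n\ge0$ to $\gamma_{n,1}$. Use $P^{\delta_n}$ in one sequence and $P^{\delta_n/2}$ in the other. They differ by $r_n/4$ at $\theta=\delta_n/2$.

Condition~\ref{c3} holds because a given compact subinterval meets $(0,\delta_n]$ for only finitely many $n$. The upper tail is unchanged. For $\theta<1/3$, the height of $P^\delta(\theta)$ above its lower asymptote is at most $P_{n,1}(\theta)-\kappa_{n,1}+r_n$. If $r_n\to0$, then for any $\epsilon>0$ this is below $\epsilon$ for all small $\theta$, uniformly over all but finitely many $n$. The remaining $n$ are covered by continuity, so Condition~\ref{c4} holds. \done

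\end{document}
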